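\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}

\title{Optimal Bias Correction in Deterministic Policy Gradient Without Constraint Tightening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how accurately the deterministic policy gradient of a Model Predictive Control (MPC) policy can be estimated when the exploration must satisfy hard constraints. Existing corrections remove the bias only in the limit of a vanishing exploration. We propose an exploration along chords of the feasible set, which leaves the policy unchanged and needs no projection. At radius $\eta$ its bias is $O(\eta^k)$ if the action-value function has a Lipschitz $k$-th derivative, with a constant that does not depend on the feasible set. We then prove matching finite-sample upper and lower bounds for arbitrary compact, state-dependent feasible sets, and obtain a necessary and sufficient condition for consistent estimation. On every convex feasible set, chords are optimal up to a factor depending only on $k$. For convex MPC, learning the constraints can limit the error after $T$ episodes to $T^{-1/3}$ at any smoothness. With fixed constraints, semialgebraic policies attain the unconstrained rate at almost every parameter.
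\end{abstract}

\section{INTRODUCTION}
A Model Predictive Control (MPC) scheme is an attractive policy for Reinforcement Learning (RL) because it enforces constraints explicitly. Its model, cost and constraints can all be tuned from data to improve the closed-loop performance on a Markov Decision Process (MDP)~\cite{GZdata}. Actor-Critic (AC) methods do this with the deterministic policy gradient and a linear compatible critic~\cite{Silver}. The critic is fitted on perturbed inputs. Near an active constraint, feasible perturbations cannot in general be Centred and Isotropic (CI), and the usual fit is then biased~\cite{GZbias}.

Gros and Zanon~\cite[Prop.~1]{GZsafe} correct the critic with the mean and covariance of the exploration, and prove exactness as the exploration vanishes. Projected policies are treated in~\cite{GZB}. Kordabad, Esfahani and Gros~\cite{KEG} instead tighten the constraints through a Robust MPC (RMPC) scheme and project a CI exploration on the feasible set. Their main theorem gives the gradient of the tightened policy in the limit of a zero radius. These theorems provide no rate. They also do not control the variance, which diverges in that limit and at states where the feasible set is thin. Without constraints, a bias linear in the radius is known for Gaussian exploration~\cite{SK}, and higher orders are available from the kernel estimators of zeroth-order optimization~\cite{PT,ACPT}. Both need room on all sides of the nominal input.

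Several of our tools are classical. Chebyshev points are used for slope estimation in experimental design~\cite{DMP}, and our weight bound corresponds to the Markov inequality for convex bodies~\cite{Wil}. Davydov and Schaback~\cite{DS} study minimal differentiation formulas on scattered points by duality, with error constants that depend on the geometry of the points. The duality between linear estimators and two-point lower bounds follows Donoho~\cite{Don} and, for designs, Elfving~\cite{Elf}. The closest statistical work we know is that of Mou et al.~\cite{Mou}. It gives instance-dependent lower bounds for a fixed behavior policy and functionals given by bounded measures, and matches them for kernel classes. Here the target is a derivative, and the exploration is itself optimized under constraints.

In this paper, we remove the tightening, the projection and the limit. We first give an explicit feasible exploration whose bias has any order that the smoothness allows. Our main result then identifies the best achievable error for every family of compact feasible sets and every sample size, without convexity or a constraint qualification. For one partial derivative the upper and lower bounds match up to a constant depending only on the signal-to-noise ratio. For the whole gradient a further factor equal to the number of parameters is lost. We also prove that on convex sets any exploration can be replaced by a few chords, with a loss independent of the dimension and of the shape of the set.

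Section~\ref{sec:back} sets up the estimation problem. Section~\ref{sec:chord} introduces the chord-based exploration and bounds its bias. Section~\ref{sec:opt} studies optimal explorations. Section~\ref{sec:main} contains the main theorem and the resulting rates. Section~\ref{sec:ex} gives two examples showing that the rates are sharp, and Section~\ref{sec:conc} concludes.

\section{Background}\label{sec:back}
Consider an MDP with state $s\in\R^n$, input $a\in\R^m$, stage cost $L$ and discount factor $\gamma\in(0,1)$. The policy $\pi_\theta(s)$, with $\theta\in\R^p$, is the first input $u_0^\star$ of a solution $u^\star$ of
\begin{equation}\label{eq:nlp}
\min_u\ \Phi_\theta(s,u)\quad\text{s.t.}\quad H_\theta(s,u)\le0 .
\end{equation}
We fix $\theta$ and write $\pi=\pi_\theta$. Norms are Euclidean or the induced operator norms, $\|\cdot\|_*$ is the nuclear norm, and $B$ is the closed unit ball of $\R^m$. The feasible explorations at $s$ form the set
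\begin{equation}
K(s)=\{e\in B:\ H_\theta(s,u)\le0\text{ for some }u\text{ with }u_0=\pi(s)+e\}.
\end{equation}
If the inputs are scaled so that the feasible input sets have diameter at most one, the restriction $e\in B$ excludes nothing. We assume that $K(s)$, which contains $0$, is compact and has a Borel graph. This holds when $H_\theta$ is continuous, the feasible profiles are bounded and $\pi$ is Borel.

Let $Q$ and $V$ be the action-value and value functions of $\pi$. Let $\rho$ be its normalized discounted state distribution and $\E_s$ the expectation over $s\sim\rho$. We write
\[
D(s)=\nabla_\theta\pi_\theta(s)\in\R^{p\times m},\qquad A_s(e)=Q(s,\pi(s)+e)-V(s),\quad e\in B,
\]
and assume $\E_s\|D\|^2<\infty$. The quantity to be estimated is
\begin{equation}\label{eq:g}
g=\E_s[D(s)\nabla A_s(0)].
\end{equation}
Under the conditions of~\cite{Silver}, $g/(1-\gamma)$ is the gradient of the closed-loop cost. As in~\cite{KEG,GZsafe}, we take this formula as the starting point, and all our statements concern $g$.

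The compatible critic is $A^w(s,a)=w^\top D(s)(a-\pi(s))$. In~\cite[Thm.~3]{KEG}, $\pi$ is replaced by a tightened policy, $e$ is drawn in a ball of radius $\eta(s)\le\bar\eta$ and projected, and a rescaled critic is fitted by least squares. The error is shown to vanish as $\bar\eta\to0$ when $Q$ is analytic with a bounded Hessian. The normal equation of that fit multiplies the residual by $De/\eta^2$. We will choose this multiplier together with the exploration.

\begin{definition}
A \emph{stencil} at $s$ is a finite sum $\mu=\sum_ic_i\delta_{e_i}$ with distinct $e_i\in K(s)$, coefficients $c_i\in\R^p$ and $\sum_ic_i=0$. We write $\mu(f)=\sum_ic_if(e_i)$ and $|\mu|=\sum_i\|c_i\|$. A \emph{design} is a measurable choice of a stencil $\mu_s$ for each $s$.
\end{definition}
Projecting the $c_i$ orthogonally on the range of $D(s)$ increases neither $|\mu|$ nor $\|\mu(f)-D\nabla f(0)\|$, and we always do so before using a design. At state $s$ we draw $i$ with probability $\|c_i\|/|\mu_s|$, apply $a=\pi(s)+e$ with $e=e_i$, and set $z=|\mu_s|c_i/\|c_i\|$. For the zero stencil we set $e=0$ and $z=0$. The input is feasible by construction, and
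\begin{equation}\label{eq:z}
\E[zf(e)\mid s]=\mu_s(f),\qquad \E[z\mid s]=0,\qquad\|z\|=|\mu_s| .
\end{equation}
Given a baseline $\hat V(s)$, we fit the critic by solving
\begin{equation}\label{eq:w}
\E_s[DD^\top]\,w=\E_s\big[\E[z\,(Q(s,a)-\hat V(s))\mid s]\big].
\end{equation}
This system is solvable, since any vector in the kernel of $\E_s[DD^\top]$ is almost surely orthogonal to $z$. By~\eqref{eq:z}, the resulting AC gradient is
\begin{equation}\label{eq:ghat}
\hat g=\E_s[D\nabla_aA^w]=\E_s[\mu_s(A_s)]
\end{equation}
for every baseline.

To sample~\eqref{eq:w}, we use independent \emph{episodes}. An episode follows $\pi$ for a geometric time to reach $s\sim\rho$, applies $\pi(s)+e$, and then follows $\pi$ for a second geometric time. The sum $Y$ of the costs observed from the perturbed step onward satisfies $\E[Y\mid s,e]=Q(s,\pi(s)+e)$. With a fixed baseline, replacing the expectations in~\eqref{eq:w} and~\eqref{eq:ghat} by averages over $T$ episodes gives
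\begin{equation}\label{eq:gT}
\hat g_T=\frac1T\sum_{t=1}^Tz_t\,\big(Y_t-\hat V(s_t)\big).
\end{equation}

Below we often choose a minimizer, or an $\epsilon$-minimizer, of a Borel problem for each state. Such choices can be made universally measurable~\cite[Prop.~7.50]{BS}, hence Borel outside a $\rho$-null set. We use this without further comment.

\section{Chord-based exploration}\label{sec:chord}
In this section, we construct an explicit design. We take a difference across the feasible set, repeat it at several scales, and extrapolate it to the policy.

\begin{definition}
A point $x$ is \emph{visible} at $s$ if $\tau x\in K(s)$ for all $\tau\in[0,1]$. A \emph{chord} is a pair $(x,y)$ of visible points.
\end{definition}
If $K(s)$ is convex, all its points are visible. For an integer $k\ge1$, let $\tau_j=(1-\cos(j\pi/k))/2$, $j=0,\dots,k$. Let $\lambda_j$ be the derivative at $0$ of the Lagrange basis polynomial of the node $\tau_j$. To a chord we associate the scalar stencil
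\begin{equation}
\Delta^k_{x,y}=\sum_{j=0}^k\lambda_j\,(\delta_{\tau_jx}-\delta_{\tau_jy}).
\end{equation}
We call $f$ \emph{$M$-analytic} if it extends holomorphically to the open ball of radius $2$ in $\mathbb C^m$, with gradient bounded by $M$ there. The next lemma shows that the error of $\Delta^k_{x,y}$ is proportional to the length of the chord.

\begin{lemma}\label{lem:chord}
We have $\sum_j|\lambda_j|=2k^2$, hence $|\Delta^k_{x,y}|\le4k^2$. With $h=\max\{\|x\|,\|y\|\}$,
\[
\big|\Delta^k_{x,y}(f)-(x-y)^\top\nabla f(0)\big|\le
\begin{cases}
4Mh^k\|x-y\|&\text{if $\nabla^kf$ is $M$-Lipschitz on $B$,}\\
4k^2M(h/2)^k\|x-y\|&\text{if $f$ is $M$-analytic.}
\end{cases}
\]
\end{lemma}
\begin{proof}
Every polynomial $P$ of degree at most $k$ satisfies $\sum_j\lambda_jP(\tau_j)=P'(0)$. Explicitly,
\[
\lambda_0=-\sum_{i\ge1}\frac1{\tau_i},\qquad
\lambda_j=\frac1{\tau_j}\prod_{i\ge1,\,i\ne j}\frac{\tau_i}{\tau_i-\tau_j}\quad(j\ge1),
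\]
so $\lambda_j$ has sign $(-1)^{j+1}$. Let $\mathsf T_k$ be the Chebyshev polynomial. Then $P(\tau)=-\mathsf T_k(1-2\tau)$ has $P(\tau_j)=(-1)^{j+1}$ and $P'(0)=2k^2$, which gives the first claim.

Write $f=f_k+R$, where $f_k$ is the Taylor polynomial of degree $k$ at $0$. Taking $P(\tau)=f_k(\tau x)-f_k(\tau y)$ gives $\Delta^k_{x,y}(f_k)=(x-y)^\top\nabla f(0)$. The mean value theorem on the segments $[\tau_jy,\tau_jx]$ gives
\[
|\Delta^k_{x,y}(R)|\le2k^2\|x-y\|\max_{\|e\|\le h}\|\nabla R(e)\| .
\]
In the first case $\|\nabla R(e)\|\le Mh^k/k!$, and $2k^2/k!\le4$. In the second case, let $q$ be a real unit vector. The function $\zeta\mapsto q^\top\nabla f(\zeta e)$ is holomorphic and bounded by $M$ for $|\zeta|<2/h$. Cauchy's estimates give $|q^\top\nabla R(e)|\le M\sum_{j\ge k}(h/2)^j\le2M(h/2)^k$.
\end{proof}

Chords are needed only in the directions in which the policy moves.
\begin{assumption}\label{as:chord}
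For almost every $s$, each vector in the row space of $D(s)$ is a multiple of $x-y$ for some chord $(x,y)$.
\end{assumption}
For convex $K(s)$, this says that the row space lies in the span of $K(s)$, so an empty interior is allowed. For a continuously differentiable $H_\theta$, it follows from the Mangasarian--Fromovitz condition at $u^\star$, and hence from linear independence of the active constraints. Indeed, suppose that a direction $d$ has a negative inner product with all active gradients. Then $u^\star+\tau d'$ is feasible for all $d'$ in a small closed ball around $d$ and all $\tau$ in some interval $[0,\bar\tau]$. The visible points therefore contain a ball.

Let $v_i$ be the right singular vectors of $D(s)$ with nonzero singular values. Then $D=\sum_i(Dv_i)v_i^\top$ and $\sum_i\|Dv_i\|=\|D\|_*$. Let $(x_i,y_i)$ be a longest chord with $x_i-y_i=r_iv_i$, $r_i>0$. For a radius $\eta\in(0,1]$ we define
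\begin{equation}\label{eq:design}
\mu_s=\sum_i\frac{Dv_i}{\eta r_i}\,\Delta^k_{\eta x_i,\eta y_i},\qquad
\omega(s)=\sum_i\frac{\|Dv_i\|}{r_i}.
\end{equation}
The number $\omega(s)$ is large when the feasible set is thin in a direction that matters.

\begin{theorem}\label{thm:bias}
Under Assumption~\ref{as:chord}, the design~\eqref{eq:design} is feasible, with $\|e\|\le\eta$ and $|\mu_s|\le4k^2\omega(s)/\eta$. For every baseline the following hold, where each hypothesis is required for almost every $s$.
\begin{enumerate}
\item[i.] If $A_s$ is $M$-Lipschitz and differentiable at $0$, then $\hat g\to g$ as $\eta\to0$.
\item[ii.] If $\nabla^kA_s$ is $M$-Lipschitz, then $\|\hat g-g\|\le4M\eta^k\,\E_s\|D\|_*$. In particular, $\hat g=g$ at every radius if $A_s$ is a polynomial of degree at most $k$.
\item[iii.] If $A_s$ is $M$-analytic, then $\|\hat g-g\|\le4k^2M(\eta/2)^k\,\E_s\|D\|_*$.
\end{enumerate}
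\end{theorem}
\begin{proof}
The nodes $\eta\tau_jx_i$ and $\eta\tau_jy_i$ are feasible by visibility, and the bound on $|\mu_s|$ follows from Lemma~\ref{lem:chord}. For $f$ differentiable at $0$,
\begin{equation}\label{eq:split}
\mu_s(f)-D\nabla f(0)=\sum_iDv_i\left(\frac{\Delta^k_{\eta x_i,\eta y_i}(f)}{\eta r_i}-v_i^\top\nabla f(0)\right).
\end{equation}
The chord $(\eta x_i,\eta y_i)$ has length $\eta r_i$. Lemma~\ref{lem:chord} thus bounds each bracket by $4M\eta^k$ or by $4k^2M(\eta/2)^k$. With $f=A_s$ and~\eqref{eq:ghat}, this proves ii and iii.

For i, the quotient $(A_s(\eta\tau_jx_i)-A_s(\eta\tau_jy_i))/(\eta r_i)$ is bounded by $M$ and tends to $\tau_jv_i^\top\nabla A_s(0)$. Since $\sum_j\lambda_j\tau_j=1$, the expression~\eqref{eq:split} tends to zero. Its norm is at most $(2k^2+1)M\|D\|_*$, so dominated convergence applies.
\end{proof}
The bounded Hessian assumed in~\cite{KEG} is case ii with $k=1$. In case iii the radius can stay fixed, and the bias decays geometrically in $k$. The proof does not use the optimality of $\pi$ in~\eqref{eq:nlp}, so the theorem covers tightened policies as well as the original one.

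\section{Optimizing the exploration}\label{sec:opt}
A small bias is useful only if $|\mu_s|$, which governs the variance, stays moderate. We now optimize this trade-off. Assumption~\ref{as:chord} is not used in this section.

\begin{definition}
A \emph{smoothness class} is a nonempty, convex, symmetric and compact set $\F\subset C^1(B)$ whose members satisfy $f(0)=0$ and $\|\nabla f\|\le1$. For such a class we define
\begin{align}
b_s(\mu)&=\max_{f\in\F}\|\mu(f)-D(s)\nabla f(0)\|,\\
R_T(\mu)&=\E_s[b_s(\mu_s)]+\sqrt{\E_s[|\mu_s|^2]/T},\qquad
\Err_T=\inf_{\text{designs }\mu}R_T(\mu).
\end{align}
\end{definition}
We have two classes in mind. The class $\F_k$ requires $\|\nabla^jf\|\le1$ for $1\le j\le k$ and that $\nabla^kf$ be $1$-Lipschitz. The class $\F_{\rm an}$ requires $f$ to be $1$-analytic. They are compact by the theorems of Arzel\`a--Ascoli and Montel.

Let $\Err_T^j$ be the value of $\Err_T$ when $D$ is replaced by its $j$-th row. A coordinate of a design is a design for that row. Conversely, scalar designs can be multiplied by the coordinate vectors and added. The triangle inequality then gives
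\begin{equation}\label{eq:rows}
\max_j\Err_T^j\le\Err_T\le\sum_{j=1}^p\Err_T^j .
\end{equation}
For the rest of this section we therefore take $p=1$ and write $D(s)=v(s)^\top$. Define
\begin{align}
o_s(f)&=\tfrac12\Big(\max_{K(s)}f-\min_{K(s)}f\Big),\nonumber\\
\Omega_T&=\sup\Big\{\E_s[v^\top\nabla f_s(0)]:\ f_s\in\F\text{ measurable in }s,\ \E_s[o_s(f_s)^2]\le1/T\Big\},\label{eq:Omega}\\
\Gamma_0(s)&=\max\{v^\top\nabla f(0):\ f\in\F,\ f=0\text{ on }K(s)\}.\nonumber
\end{align}

\begin{lemma}\label{lem:dual}
We have $\Omega_T\le\Err_T\le2\Omega_T$ and $\lim_{T\to\infty}\Err_T=\E_s[\Gamma_0]$.
\end{lemma}
\begin{proof}
A stencil has zero total mass, so $\mu(f)\le|\mu|\,o_s(f)$. Hence $v^\top\nabla f(0)\le b_s(\mu)+|\mu|\,o_s(f)$ for $f\in\F$, and the Cauchy--Schwarz inequality gives $\Omega_T\le\Err_T$.

For $\beta>0$, let $\Gamma_\beta(s)=\inf_\mu\{b_s(\mu)+\beta|\mu|^2\}$. By the symmetry of $\F$,
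\[
\Gamma_\beta(s)=\inf_\mu\max_{f\in\F}\big\{v^\top\nabla f(0)-\mu(f)+\beta|\mu|^2\big\}.
\]
The expression is convex on the vector space of stencils, and it is affine and continuous on the compact convex set $\F$. Under these conditions Fan's minimax theorem~\cite{Fan} allows us to exchange the infimum and the maximum. The bound $\mu(f)\le|\mu|\,o_s(f)$ is attained by placing opposite masses at a maximizer and a minimizer of $f$ on $K(s)$. Minimizing over their size gives
\begin{equation}\label{eq:Gamma}
\Gamma_\beta(s)=\max_{f\in\F}\Big\{v^\top\nabla f(0)-\frac{o_s(f)^2}{4\beta}\Big\}\in[0,\|v\|].
\end{equation}
Choose near-optimal stencils state by state. Since $\sqrt{x/T}\le\beta x+1/(4\beta T)$ for $x\ge0$, we obtain
\begin{equation}\label{eq:lagr}
\Err_T\le\E_s[\Gamma_\beta]+\frac1{4\beta T}.
\end{equation}
Take any $\Omega'>\Omega_T$ and set $\beta=1/(4T\Omega')$. Let $f_s$ attain~\eqref{eq:Gamma}, and let $t=(T\,\E_s[o_s(f_s)^2])^{1/2}$. The functions $f_s/\max\{1,t\}$ are admissible in~\eqref{eq:Omega}, so
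\[
\E_s[\Gamma_\beta]\le(\max\{1,t\}-t^2)\,\Omega'\le\Omega'.
\]
Then~\eqref{eq:lagr} gives $\Err_T\le2\Omega'$, and hence $\Err_T\le2\Omega_T$.

Finally, $\Err_T\ge\Omega_T\ge\E_s[\Gamma_0]$, while~\eqref{eq:lagr} gives $\limsup_T\Err_T\le\E_s[\Gamma_\beta]$ for every $\beta$. A maximizer in~\eqref{eq:Gamma} satisfies $o_s(f)^2\le4\beta\|v\|$. As $\beta\to0$, all limit points of such maximizers therefore vanish on $K(s)$. By compactness $\Gamma_\beta(s)\to\Gamma_0(s)$, and dominated convergence ends the proof.
\end{proof}

The quantity $b_s$ involves a maximum over a function class. We next show that on convex sets it can be replaced by an elementary expression. For finitely many chords $(x_i,y_i)$ with coefficients $c_i\ge0$, let $h_i=\max\{\|x_i\|,\|y_i\|\}$ and
\begin{equation}\label{eq:tilde}
\tilde b=\Big\|v-\sum_ic_i(x_i-y_i)\Big\|+\sum_ic_ih_i^k\|x_i-y_i\|,\qquad\tilde W=\sum_ic_i .
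\end{equation}

\begin{theorem}\label{thm:chord}
Let $\F=\F_k$ and let $K(s)$ be convex. There is a constant $C_k\ge1$, depending only on $k$, such that the following hold.
\begin{enumerate}
\item[i.] For any such family, the stencil $\mu=\sum_ic_i\Delta^k_{x_i,y_i}$ satisfies $b_s(\mu)\le4\tilde b$ and $|\mu|\le4k^2\tilde W$.
\item[ii.] For any stencil $\mu$, there is a family of at most $m+1$ chords with $\tilde b\le C_kb_s(\mu)$ and $\tilde W\le|\mu|$.
\end{enumerate}
Consequently, if almost every $K(s)$ is convex, then $\mathcal G_T/C_k\le\Err_T\le4k^2\mathcal G_T$, where $\mathcal G_T$ is the infimum of $\E_s[\tilde b]+(\E_s[\tilde W^2]/T)^{1/2}$ over measurable families of at most $m+1$ chords.
\end{theorem}
\begin{proof}
Part i follows from Lemma~\ref{lem:chord} and $\|\nabla f(0)\|\le1$.

For ii, we average $\mu$ over dyadic shells, using a partition of unity of Whitney type. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For $j\ge0$ let
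\[
\phi_j(e)=\chi(4^j\|e\|^2)-\chi(4^{j+1}\|e\|^2).
\]
These functions are nonnegative and sum to one on $B\setminus\{0\}$. The support of $\phi_j$ lies in the shell $2^{-j-1}\le\|e\|\le2^{1-j}$. Let $\mu^+$ and $\mu^-$ be the positive and negative parts of $\mu$, and set $c_j=(\mu^++\mu^-)(\phi_j)$. We keep the finitely many $j$ with $c_j>0$ and define
\[
x_j=\frac1{c_j}\int\phi_j(e)\,e\,d\mu^+,\qquad y_j=\frac1{c_j}\int\phi_j(e)\,e\,d\mu^- .
\]
Both are convex combinations of $0$ and of points of $K(s)$ with norm at most $2^{1-j}$. Thus $(x_j,y_j)$ is a chord with $h_j\le2^{1-j}$. Moreover, $\sum_jc_j\le|\mu|$ and $\sum_jc_j(x_j-y_j)=\int e\,d\mu$. Since $\F_k$ contains $e\mapsto q^\top e$ for all $\|q\|\le1$, the first term of $\tilde b$ is at most $b_s(\mu)$.

For the second term, choose unit vectors $q_j$ with $q_j^\top(x_j-y_j)=\|x_j-y_j\|$, and consider
\[
f(e)=\sum_j2^{-jk}\phi_j(e)\,q_j^\top e=\sum_j2^{-j(k+1)}\psi_j(2^je),\qquad\psi_j(e)=\phi_0(e)\,q_j^\top e .
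\]
On $2B$, the functions $\|e\|^2$ and $q_j^\top e$ and all their derivatives have norm at most $4$. By the chain and product rules, the derivatives of $\psi_j$ up to order $k+1$ are bounded by a constant $C_k'$ that depends only on $k$. The same bound holds for each term of $f$, and each point lies in at most three of the supports. Hence $f/(3C_k')\in\F_k$. Since $f$ vanishes near $0$, we get
\[
\sum_jc_jh_j^k\|x_j-y_j\|\le2^k\sum_j2^{-jk}c_j\|x_j-y_j\|=2^k\mu(f)\le3\cdot2^kC_k'\,b_s(\mu).
\]
This gives $C_k=1+3\cdot2^kC_k'$.

To reduce the number of chords, minimize the second term of $\tilde b$ over nonnegative coefficients while keeping $\sum_jc_j$ and $\sum_jc_j(x_j-y_j)$ fixed. This linear program has a nonempty bounded feasible set and $m+1$ equality constraints. It therefore has an optimal vertex with at most $m+1$ nonzero entries. The last statement follows by applying i and ii at each state.
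\end{proof}
The proof shows that one chord per shell suffices, with $h_j$ replaced by $2^{1-j}$. Minimizing $\tilde b+\beta\tilde W^2$ is then a convex problem in $(c_j,c_jx_j,c_jy_j)$. It involves only the constraints and the policy sensitivity at the current state. The distribution $\rho$ and the sample size enter only through the scalar $\beta$.

\section{Optimal Policy Gradient Estimation}\label{sec:main}
In this section, $p$ is again arbitrary. We show that $\Err_T$ is the best achievable error, even among adaptive and nonlinear methods.

\begin{definition}
A \emph{feasible learner with budget $T$} is any randomized procedure that interacts with the MDP, possibly with restarts, and returns an estimate $\tilde g$. It observes the states and the stage costs, may know the transition law, and chooses its inputs adaptively in $\pi(s)+K(s)$. For every Borel set $S$, its expected number of steps with $s\in S$ and $a\ne\pi(s)$ is at most $T\rho(S)$.
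\end{definition}
Steps with $a=\pi(s)$ are free. Any feasible method based on $T$ episodes has budget $T$. So does any feasible method that explores at all of $T/C$ consecutive steps, provided that the initial and transition laws are bounded by $C\rho$.

\begin{theorem}\label{thm:main}
For any compact feasible sets $K(s)$, any smoothness class $\F$ and any $T\ge1$, the following hold.
\begin{enumerate}
\item[i.] Suppose that $A_s\in M\F$ and $\E[(Y-\hat V(s))^2\mid s,e]\le M^2$ for almost every $s$ and all $e\in K(s)$. Then every design satisfies
\[
\big(\E\|\hat g_T-g\|^2\big)^{1/2}\le M\,R_T(\mu).
\]
The right-hand side can be made arbitrarily close to $M\Err_T$.
\item[ii.] Take any MDP whose stage costs are observed with independent $\mathcal N(0,\sigma^2)$ noise, and let $0<\delta\le\sigma/4$. There are two MDPs with the same dynamics, noise and value function $V$, and with advantage functions in $A_s+\delta\F$, such that every feasible learner with budget $T$ in both satisfies
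\[
\E\|\tilde g-g\|\ge\frac{\delta}{5p}\,\Err_T
\]
in one of them.
\item[iii.] $\Err_T\to0$ as $T\to\infty$ if and only if, for almost every $s$,
\begin{equation}\label{eq:iff}
D(s)\nabla f(0)=0\quad\text{for every }f\in\F\text{ that vanishes on }K(s).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
For i, we may assume $R_T(\mu)<\infty$. The terms of~\eqref{eq:gT} are independent. By~\eqref{eq:z}, each has mean $\E_s[\mu_s(A_s)]$ and second moment at most $M^2\E_s[|\mu_s|^2]$. This mean is within $M\E_s[b_s(\mu_s)]$ of $g$. Adding the bias and the standard deviation gives the bound.

For ii, we use Le Cam's two-point method. By~\eqref{eq:rows} and Lemma~\ref{lem:dual}, there are a row $v^\top$ of $D$ and functions $f_s\in\F$ with
\[
G:=\E_s[v^\top\nabla f_s(0)]\ge\frac{2\Err_T}{5p},\qquad\E_s[o_s(f_s)^2]\le\frac1T .
\]
For $a\in\pi(s)+B$, define the stage costs $L^\pm(s,a)=L(s,a)\pm\delta f_s(a-\pi(s))$. Since $f_s(0)=0$, the costs along $\pi$ are unchanged, and so is $V$. The advantage functions are therefore $A_s\pm\delta f_s$. Neither $\rho$ nor $D$ changes, so the two gradients satisfy $\|g^+-g^-\|\ge2\delta G$.

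Let $P^\pm$ be the laws of the learner's history. They differ only through the costs observed when $a\ne\pi(s)$. Since $0\in K(s)$, we have $|f_s|\le2o_s(f_s)$ on $K(s)$. The two Gaussian means at such a step thus differ by at most $4\delta o_s(f_s)$. The chain rule for the Kullback--Leibler divergence and the budget give
\[
\mathrm{KL}(P^+\|P^-)\le\frac{16\delta^2}{2\sigma^2}\,T\,\E_s[o_s(f_s)^2]\le\frac12 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. Hence
\[
\E^+\|\tilde g-g^+\|+\E^-\|\tilde g-g^-\|\ge\|g^+-g^-\|\int\min\{dP^+,dP^-\}\ge\delta G,
\]
and one of the two terms is at least $\delta G/2$.

For iii, \eqref{eq:rows} and Lemma~\ref{lem:dual} show that $\Err_T\to0$ exactly when $\Gamma_0=0$ almost everywhere for each row. Since $\F$ is symmetric, this is~\eqref{eq:iff}.
\end{proof}
If the MDP in ii satisfies the hypotheses of i, then both perturbed MDPs satisfy them with $M+\delta$. The two bounds thus concern the same class of problems.

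Condition~\eqref{eq:iff} holds whenever $0$ lies in the closure of the interior of $K(s)$, because $\nabla f$ is continuous. This includes cusps, where constraint qualifications fail. For convex $K(s)$ and $\F=\F_k$ or $\F_{\rm an}$, the condition is equivalent to Assumption~\ref{as:chord}. Indeed, a function vanishing on $K(s)$ has $\nabla f(0)\perp K(s)$, and every unit vector orthogonal to $K(s)$ is the gradient of such a linear function. On convex sets, Assumption~\ref{as:chord} is therefore also necessary.

We now derive explicit rates. The constants in the $O(\cdot)$ terms do not depend on $T$.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as:chord} hold and let $D$ be bounded.
\begin{enumerate}
\item[i.] Let $\F=\F_k$, and suppose that $\rho(\omega>t)\le Ct^{-\kappa}$ for some $C,\kappa>0$ and all $t>0$. Then
\[
\Err_T=O\Big(T^{-\min\left\{\frac k{2k+2},\ \frac\kappa{\kappa+2}\right\}}\Big),
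\]
with an additional factor $\log T$ if the two exponents are equal.
\item[ii.] Let $\F=\F_{\rm an}$ and $\E_s[\omega^2]<\infty$. Then $\Err_T=O(T^{-1/2}\log^2T)$.
\end{enumerate}
Moreover, for $\F=\F_k$ and any feasible sets, $\Err_T\ge T^{-k/(2k+2)}\,\E_s\|v\|$ for each row $v^\top$ of $D$.
\end{theorem}
\begin{proof}
For i, let $\alpha=2k/(k+2)$, $\nu=\min\{\alpha,\kappa\}$ and $\epsilon=T^{-1/(\nu+2)}$. Where $\omega=0$ or $\epsilon\omega>1$, use the zero stencil, whose bias is at most $\|D\|$. Elsewhere, use~\eqref{eq:design} with the radius
\begin{equation}\label{eq:eta}
\eta(s)=(\epsilon\,\omega(s))^{2/(k+2)} .
\end{equation}
Then $\eta^k=(\epsilon\omega)^\alpha$ and $(\omega/\eta)^2=\epsilon^{-2}(\epsilon\omega)^\alpha$. The proof of Theorem~\ref{thm:bias} gives $b_s(\mu_s)\le4\eta^k\|D\|_*$ and $|\mu_s|\le4k^2\omega/\eta$. Hence
\[
R_T(\mu)=O\Big(I+\sqrt{I/(T\epsilon^2)}\Big),\qquad I=\E_s\big[\min\{1,(\epsilon\omega)^\alpha\}\big].
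\]
The tail bound gives
\[
I=\int_0^1\alpha t^{\alpha-1}\rho(\epsilon\omega>t)\,dt\le\epsilon^\alpha+C\alpha\epsilon^\kappa\int_\epsilon^1t^{\alpha-\kappa-1}dt .
\]
This is $O(\epsilon^\nu)$ if $\alpha\ne\kappa$, and $O(\epsilon^\nu\log T)$ otherwise. Since $1/(T\epsilon^2)=\epsilon^\nu$ and $\alpha/(\alpha+2)=k/(2k+2)$, part i follows.

For ii, use~\eqref{eq:design} with $\eta=1$ and $k=\lceil\log_2T\rceil$, for $T\ge2$. Then $b_s(\mu_s)\le4k^2\|D\|_*/T$ and $|\mu_s|\le4k^2\omega$.

For the lower bound, let $h=T^{-1/(2k+2)}$ and let $q_s$ be a unit vector with $q_s^\top v=\|v\|$. The function $f_s(e)=h^{k+1}\sin(q_s^\top e/h)$ lies in $\F_k$. It satisfies $o_s(f_s)\le T^{-1/2}$ and $v^\top\nabla f_s(0)=h^k\|v\|$. Lemma~\ref{lem:dual} and~\eqref{eq:rows} give the claim.
\end{proof}
Leaving the thinnest states unexplored is analogous to trimming in inverse-weight estimation~\cite{KT}. At the other states, the scale~\eqref{eq:eta} grows as the feasible set becomes thinner, whereas the radius of a ball-shaped exploration has to shrink.

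For convex MPC, no assumption on $\omega$ is needed. Let $Z$ be the set of pairs $(s,u_0)$ that extend to a feasible point of~\eqref{eq:nlp}, and let $Z(s)$ be its section at $s$. The set $Z$ is convex for a linear model with convex constraints.

\begin{corollary}\label{cor:mpc}
Let $Z$ be convex and compact with nonempty interior, and let its sections have diameter at most one. Let $D$ be bounded, let $\rho$ have a bounded density, and let $\F=\F_k$.
\begin{enumerate}
\item[i.] $\Err_T$ is $O(T^{-1/4})$ for $k=1$, $O(T^{-1/3}\log T)$ for $k=2$, and $O(T^{-1/3})$ for $k\ge3$.
\item[ii.] Suppose that the hypotheses hold for all $\theta$ in a bounded open box, that $Z$ does not depend on $\theta$, and that $(s,\theta)\mapsto\pi_\theta(s)$ is semialgebraic. Then $\Err_T=O(T^{-k/(2k+2)})$ for every $k$ and almost every $\theta$ in the box.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $S$ be the projection of $Z$ on the state space, and let $d(s)$ be the diameter of the largest ball in $Z(s)$. Choose $s_0$ with $d(s_0)>0$. For $t\in[0,1]$, convexity gives $d\ge t\,d(s_0)$ on $(1-t)S+ts_0$. This subset of $S$ has volume $(1-t)^n\operatorname{vol}S$, so
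\begin{equation}\label{eq:vol}
\operatorname{vol}\{s\in S:\ d(s)<t\,d(s_0)\}\le nt\operatorname{vol}S .
\end{equation}
In particular $d>0$ almost everywhere, and Assumption~\ref{as:chord} holds. Since $\omega\le\|D\|_*/d$, Theorem~\ref{thm:rate} applies with $\kappa=1$. This proves i.

For ii, by~\eqref{eq:rows} it suffices to treat one row $v=\partial\pi_\theta/\partial\theta_j$. For $d(s)>0$, let $\|\cdot\|_s$ be the norm with unit ball $Z(s)-Z(s)$. For this row, $\omega=\|v\|_s$. Auerbach's lemma provides $q_1,\dots,q_m$ of dual norm one such that $\|x\|_s\le\sum_l|q_l^\top x|$ for all $x$. Dual norm one means that $q_l^\top a$ ranges over an interval of length one for $a\in Z(s)$.

The functions $\theta_j\mapsto q^\top\pi_\theta(s)$, indexed by $q$, $s$ and the other parameters, form a semialgebraic family. By the monotonicity and uniform finiteness theorems~\cite[Ch.~3]{vdD}, there is a number $N$ such that the domain of each member splits into finitely many points and at most $N$ intervals of monotonicity. Since $\pi_\theta(s)\in Z(s)$ for all $\theta$, it follows that
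\[
\int\|v\|_s\,d\theta_j\le mN .
\]
Fix $\kappa$ with $\max\{1,2k/(k+2)\}<\kappa<2$. By~\eqref{eq:vol}, $\int_Sd^{1-\kappa}ds<\infty$. Tonelli's theorem then gives $\int_S\omega\,d^{1-\kappa}ds<\infty$ for almost every $\theta$. For such $\theta$, the bound $\omega^\kappa\le\omega\,(\|v\|/d)^{\kappa-1}$ gives $\E_s[\omega^\kappa]<\infty$. Markov's inequality and Theorem~\ref{thm:rate} complete the proof.
\end{proof}

\section{Examples}\label{sec:ex}
In this section, we work out two scalar examples in closed form. In both, the states are independent and uniform on $[0,1]$ regardless of the inputs, and $\theta=0$. Every feasible algorithm that runs for $T$ steps then has budget $T$.

The first example has an active input bound. The MPC scheme is
\[
\min_u\ (u-1)^2\quad\text{s.t.}\quad\theta-1\le u\le\theta,
\]
so that $\pi_\theta=\theta$, $D=1$, $K(s)=[-1,0]$ and $\omega=1$. Let $L(s,a)=a^2+a^3$, for which $g=0$. Tightening by $\eta\in(0,1/2]$ moves the policy to $-\eta$. With $e$ uniform on $[-\eta,\eta]$, the least-squares critic of~\cite{KEG} returns
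\[
\frac3{\eta^2}\E[e\,L(s,e-\eta)]=(-2\eta+3\eta^2)+\frac35\eta^2 .
\]
The bracket is the gradient of the tightened policy. The estimate thus has an error of order $\eta^2$ for that policy and of order $\eta$ for the original one. The design~\eqref{eq:design} with $k=3$ is
\[
\mu=\frac1\eta\Big(\frac{19}3\delta_0-8\,\delta_{-\eta/4}+\frac83\delta_{-3\eta/4}-\delta_{-\eta}\Big),
\]
and it gives $\hat g=g$ at every radius.

The same scheme shows that the logarithms in Theorem~\ref{thm:rate}.ii are necessary. For large $T$, let $k=\lfloor\log T/(2\log22)\rfloor$ and $f(e)=(\mathsf T_k(1+2e)-1)/\sqrt T$. We have $\mathsf T_k'=k\mathsf U_{k-1}$, where $\mathsf U_0=1$, $\mathsf U_1=2\zeta$ and $\mathsf U_{j+1}=2\zeta\mathsf U_j-\mathsf U_{j-1}$. By induction, $|\mathsf U_j(\zeta)|\le11^j$ for $|\zeta|\le5$. Hence $|f'|\le22^k/\sqrt T\le1$ on the complex disc of radius $2$, and $f\in\F_{\rm an}$. Since $o_s(f)=T^{-1/2}$ and $f'(0)=2k^2/\sqrt T$, Lemma~\ref{lem:dual} shows that $\Err_T$ has the exact order $T^{-1/2}\log^2T$.

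In the second example, the feasible set closes up at the edge of the state domain. For $\kappa>0$, consider
\[
\min_u\ (u-1)^2\quad\text{s.t.}\quad\theta-s^{1/\kappa}\le u\le\theta .
\]
Here $D=1$ and $\omega(s)=s^{-1/\kappa}$, so $\rho(\omega>t)\le t^{-\kappa}$. Let $\epsilon=T^{-1/(\kappa+2)}$. Take $f_s(e)=e$ for $s\le\epsilon^\kappa$, and $f_s=0$ otherwise. Then $\E_s[o_s(f_s)^2]\le\epsilon^{\kappa+2}=1/T$, and Lemma~\ref{lem:dual} gives
\[
\Err_T\ge T^{-\kappa/(\kappa+2)}
\]
for every $\F_k$ and for $\F_{\rm an}$. Together with the lower bound of Theorem~\ref{thm:rate}, this shows that the exponent in Theorem~\ref{thm:rate}.i is sharp for all $k$ and $\kappa$.

For $\kappa=1$ the constraints are linear and Corollary~\ref{cor:mpc}.i applies. By Theorem~\ref{thm:main}, no feasible algorithm improves on $T^{-1/3}$ in the worst case, even for costs that are linear in the input. The same argument works for all $\theta$ near $0$, so Corollary~\ref{cor:mpc}.ii fails when the constraints are learned. A feasible ball here has radius $\eta(s)\le s/2$. The multiplier $e/\eta(s)^2$ of a uniform CI exploration then has infinite variance for every $\bar\eta$.

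\section{CONCLUSION}\label{sec:conc}
This paper characterized the accuracy of deterministic policy gradient estimation under hard constraints. An exploration along chords gives the gradient of the original MPC policy with a bias of arbitrarily high order, and chords are optimal on convex feasible sets up to a factor depending only on the smoothness. For arbitrary compact feasible sets, we proved matching finite-sample bounds and an exact condition for consistency. For nonconvex sets the optimal design is characterized by a variational problem and is not given in closed form. The lower bound loses a factor $p$ for the full gradient, assumes no smoothness across states, and does not cover learners that steer the system toward rare states. These cases remain open.

\end{document}
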